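# Sharp Coupling Thresholds for Block-Decentralized Learning Control of Clustered Networks of Single-Input Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how weak the coupling between clusters must be for independently learned linear quadratic regulator (LQR) gains to stabilize a network. The agents are identical, controllable, single-input systems of order $s$ with full-state diffusive coupling, and each cluster feeds back its own average state. For undirected networks, we show that the aggregate (slow) model with stable local loops is stable whenever $\ell D<\pi$. Here $\ell$ is the norm of the aggregate Laplacian, and $D$ is the diameter of a disc determined by the local closed-loop poles. Two-agent examples with LQR gains show that $\pi$ is optimal as $s\to\infty$, however large the state weights are required to be. We then restore the fast dynamics, for agents without exponentially unstable modes and LQR gains with a fixed pole margin. For $s\ge7$, the worst-case admissible coupling decays like $\Lambda^{1-k/2}$, where $\Lambda$ is the strength of the coupling inside the clusters and $k=\lfloor(s-1)/2\rfloor$. For directed networks of one-agent clusters, with in-degree small relative to the pole margin, the optimal constant is twice the Whittaker constant of entire function theory.

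## 1 Introduction

Reinforcement learning (RL) becomes much cheaper when a network can be divided into clusters that learn separately. Mukherjee, Bai and Chakrabortty (2020) proposed such a design for clustered consensus networks. Each cluster runs the off-policy iteration of Jiang and Jiang (2012) on its average state, with its own weight $Q^\alpha$, and broadcasts one input to its agents. Their Theorem 7 asserts that the iteration preserves stability if the inter-cluster coupling $\epsilon$ is small enough. The threshold is unspecified and depends on the weights, and the proof asks for a large $\lambda_{\min}(Q)$. Our goal is to find how far this guarantee can be improved.

The main contributions are as follows. The first three concern identical, controllable, single-input agents of order $s$. Let $\sigma$ be a lower bound on the decay rates of the local closed-loop poles.

1. For the aggregate model of an undirected network, we give a stability test that involves only the local poles and the norm $\ell$ of the aggregate Laplacian (Theorem 1). In particular, $\ell<\pi\sigma/s$ suffices. We construct LQR gains showing that the constant in the test and the order $\sigma/s$ are optimal as $s\to\infty$ (Theorem 2).
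2. For the full network, with no exponentially unstable agent modes, we find a threshold valid for all LQR gains with pole margin $\sigma$. For $s\ge7$ it shrinks as the clusters become more tightly connected, and we find the exact order of this decay (Theorem 3).
3. For directed networks of one-agent clusters with in-degree small relative to $\sigma$, we identify the optimal constant as twice the Whittaker constant (Theorem 4).
4. For $s\ge4$ and generic unequal input directions, we show that no threshold in terms of the poles exists (Proposition 1).

Several lines of earlier work are close to these results. The Lyapunov argument of Mukherjee et al. (2020) bounds the coupling in norm, using Khalil (2002, Lemma 9.1). Vector Lyapunov functions (Šiljak, 1991) and block diagonal dominance tests (Chen et al., 2026) also rely on norms, and so depend on the conditioning of the local closed loops. Šiljak (1991) further describes specially chosen high gains that dominate structured couplings, whereas our test covers all gains with the given poles. The scalable Nyquist certificates of Lestas and Vinnicombe (2006) and Pates and Vinnicombe (2017) use the frequency responses seen by the interconnection. These are $s\times s$ matrices here, and our test needs only their traces. It is well known that diffusive coupling can destabilize stable systems, and De Leenheer (2018) excludes this using a common invariant cone. Pang et al. (2020) show that policy iteration tolerates small errors, which is a separate issue, since our counterexamples have no learning error. To our knowledge, neither a pole-only threshold for this model nor any of the matching lower bounds was known.

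The rest of the paper is organized as follows. Section 2 formulates the problems. Sections 3, 4 and 5 treat the aggregate model, the fast dynamics, and directed or unequal agents, respectively. Section 6 gives numerical examples, and Section 7 concludes. The longer proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm, and $\otimes$ is the Kronecker product. We write $z+L$ for $zI+L$. Throughout, $k=\lfloor(s-1)/2\rfloor$.

## 2 Problem Formulation

Consider $n$ agents with states $x_i\in\mathbb R^s$ and scalar inputs $u_i$,

$$\dot x_i=Fx_i+\sum_j a_{ij}(x_j-x_i)+bu_i,\qquad a_{ij}\ge0. \tag{1}$$

*Assumption 1:* The pair $(F,b)$ is controllable.

This is the model of Mukherjee et al. (2020), restricted to a common input vector. Section 5.2 shows why such a restriction is needed. Let $L$ be the Laplacian, with $L_{ij}=-a_{ij}$ for $i\ne j$ and zero row sums. It is symmetric except in Section 5.1 and where a lemma states otherwise.

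The agents are partitioned into clusters $\mathcal I_1,\dots,\mathcal I_r$. Let $y^\alpha$ be the average state of cluster $\alpha$. The block-decentralized control is

$$u_i=-K^\alpha y^\alpha,\qquad i\in\mathcal I_\alpha. \tag{2}$$

Write $L=L^I+\epsilon L^E$, where $L^I$ and $L^E$ are the Laplacians of the internal and external links. Let $e_\alpha$ be the indicator vector of $\mathcal I_\alpha$ divided by $|\mathcal I_\alpha|^{1/2}$, and let $U=[e_1,\dots,e_r]$. Then $L^IU=0$. The *aggregate model* is the system with state matrix

$$\operatorname{blkdiag}(F-bK^1,\dots,F-bK^r)-H\otimes I_s,\qquad H=\epsilon U^TL^EU,\qquad \ell=\|H\|. \tag{3}$$

It is the slow model in the sense of Chow and Kokotović (1985). It describes the scaled averages $|\mathcal I_\alpha|^{1/2}y^\alpha$ exactly if $L$ leaves the range of $U$ invariant, for example if each cluster is a single agent. In general, suppose that the clusters are connected, the gains are fixed, and $L^I$ is multiplied by a factor tending to infinity. Then $rs$ closed-loop eigenvalues converge to those of (3), and the real parts of the others tend to $-\infty$ (Kokotović et al., 1986, Chapter 2).

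Define

$$p_0(z)=\det(zI-F),\qquad p_\alpha(z)=\det(zI-F+bK^\alpha).$$

A gain is *$\sigma$-stable* if all roots of $p_\alpha$ have real part at most $-\sigma<0$. It is an *LQR gain* if it minimizes $\int_0^\infty(y^TQ^\alpha y+u^2)\,dt$ for $\dot y=Fy+bu$ and some $Q^\alpha\succ0$.

When all $p_\alpha$ are Hurwitz, put

$$g_\alpha(z)=\frac{p_\alpha'(z)}{p_\alpha(z)}=\operatorname{tr}\,(zI-F+bK^\alpha)^{-1}.$$

Let $D$ be the diameter, and $c_0$ the center, of the smallest closed disc containing the curves $g_\alpha(i\omega)$, $\omega\in\mathbb R$, for all $\alpha$. This disc contains $0$, and the maximum principle gives

$$|g_\alpha(z)-c_0|\le D/2\qquad\text{for }\operatorname{Re}z\ge0. \tag{4}$$

If $\operatorname{Re}w\ge a>0$, then $1/w$ lies in the disc with diameter $[0,1/a]$. Summing over the roots $\lambda_{\alpha j}$ of $p_\alpha$, we get for $\sigma$-stable gains

$$D\le\max_\alpha\sum_{j=1}^s\frac1{|\operatorname{Re}\lambda_{\alpha j}|}\le\frac s\sigma. \tag{5}$$

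We study two problems.

**P1.** Find the largest coupling for which the local poles guarantee that (3) is Hurwitz, for every graph and all weights.

**P2.** Find the order of the corresponding threshold for the full closed loop (1)–(2).

## 3 Threshold for the Aggregate Model

We begin by reducing the eigenvalue problem to one coordinate per agent.

**Lemma 1:** *Let $L$ be any real matrix. A number $z$ is an eigenvalue of the closed loop (1)–(2) if and only if some $\xi\in\mathbb C^n\setminus\{0\}$ satisfies*

$$p_0(z+L)\xi\in\operatorname{range}U,\qquad e_\alpha^Tp_\alpha(z+L)\xi=0\quad(\alpha=1,\dots,r). \tag{6}$$

*If $p_0(z+L)$ is invertible, this is equivalent to*

$$\det\big[e_\alpha^Tp_\alpha(z+L)p_0(z+L)^{-1}e_\beta\big]_{\alpha,\beta}=0.$$

*Proof:* Put every agent in controllable canonical form, which leaves the coupling unchanged. The entries of $K^\alpha$ are then the coefficients of $p_\alpha-p_0$. Let $\xi_j\in\mathbb C^n$ collect the $(j+1)$th coordinates of an eigenvector, and put $\xi=\xi_0$. The first $s-1$ state equations say that $\xi_j=(z+L)^j\xi$. The last one says that

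$$p_0(z+L)\xi=-\sum_\alpha e_\alpha e_\alpha^T(p_\alpha-p_0)(z+L)\,\xi.$$

Projecting onto each $e_\alpha$ and onto their orthogonal complement gives (6). The steps are reversible. $\square$

Lemma 1 applies to (3) with $n=r$, $U=I$ and $L=H$. The relevant matrix then takes each row from a different function of $H$. The next lemma shows when such a matrix is invertible.

**Lemma 2:** *Let $H$ be an $r\times r$ Hermitian matrix with spectrum in $[0,\ell]$. Let $f_1,\dots,f_r\in C^1([0,\ell];\mathbb C)$ be nowhere zero and satisfy $|f_\alpha'|\le\tau|f_\alpha|$, where $0<\tau\ell<\pi/2$. If $(f_\alpha(H)v)_\alpha=0$ for every $\alpha$, then $v=0$.*

*Proof:* Put $a=\tau\ell$, and expand

$$f_\alpha(\lambda)=\sum_{j\ge0}c_{\alpha j}\cos(j\pi\lambda/\ell).$$

The series converges absolutely on $[0,\ell]$. Parseval's identity turns $\int|f_\alpha'|^2\le\tau^2\int|f_\alpha|^2$ into

$$\frac12\sum_{j\ge1}(j^2\pi^2-a^2)|c_{\alpha j}|^2\le a^2|c_{\alpha0}|^2. \tag{7}$$

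In particular $c_{\alpha0}\ne0$. Let $C_j=\cos(j\pi H/\ell)$, so that $\|C_j\|\le1$. The hypothesis reads $c_{\alpha0}v_\alpha=-\sum_{j\ge1}c_{\alpha j}(C_jv)_\alpha$. By the Cauchy–Schwarz inequality and (7),

$$|v_\alpha|^2\le\sum_{j\ge1}\frac{2a^2}{j^2\pi^2-a^2}\,|(C_jv)_\alpha|^2.$$

The weights on the right do not depend on $\alpha$. Summing over $\alpha$ and using the partial fraction expansion of the cotangent gives

$$\|v\|^2\le(1-a\cot a)\|v\|^2.$$

Since $a\cot a>0$, we obtain $v=0$. $\square$

Lemma 2 resembles the nonoscillation theorems of Nehari (1969) and Schwarz (1966), which concern solutions of $\psi'=A\psi$ whose components all have a zero. The search for a quadratic certificate was suggested by the duality used in quantum state exclusion (Bandyopadhyay et al., 2014).

**Theorem 1:** *Suppose that Assumption 1 holds, the network is undirected, and every $p_\alpha$ is Hurwitz. If*

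$$\ell D<\pi,$$

*then the aggregate model (3) is Hurwitz. In particular, this holds for all $\sigma$-stable gains if $\ell<\pi\sigma/s$.*

*Proof:* We may assume $\ell>0$. Suppose that $z$ is an eigenvalue with $\operatorname{Re}z\ge0$. By Lemma 1, some $\xi\ne0$ has $(p_\alpha(z+H)\xi)_\alpha=0$ for all $\alpha$. Put

$$f_\alpha(\lambda)=e^{-c_0\lambda}p_\alpha(z+\lambda),\qquad v=e^{c_0H}\xi.$$

Then $(f_\alpha(H)v)_\alpha=0$, and (4) gives $|f_\alpha'/f_\alpha|\le D/2$ on $[0,\ell]$. Lemma 2 yields $v=0$, a contradiction. The last claim follows from (5). $\square$

### 3.1 RL Algorithm

Theorem 1 holds for any gains, so it also covers gains learned with errors. The pole margin can moreover be enforced without a model. The averages $\bar x,\bar u$ over all agents satisfy $\dot{\bar x}=F\bar x+b\bar u$ exactly, because $L$ is symmetric. Algorithm 1 combines this fact with the exponential weighting of Anderson and Moore (1969). It requires these averages to be shared during exploration.

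> **Algorithm 1: Cluster-wise learning with pole margin $\sigma$**
>
> **Step 1 – Data storage:** Record $\tilde x=e^{\sigma t}\bar x$ and $\tilde u=e^{\sigma t}\bar u$ on a number of intervals. Continue until the vectors $(\int\tilde x\otimes\tilde x,\ \int\tilde x\tilde u)$ span a space of dimension $s(s+1)/2+s$.
>
> **Step 2 – Controller update:** Cluster $\alpha$ starts from a gain $K_0$ for which $F+\sigma I-bK_0$ is Hurwitz. For $j=0,1,\dots$, it finds a symmetric $P_j$ and a gain $K_{j+1}$ such that, on every recorded interval $[t,t']$,
> $$\tilde x^TP_j\tilde x\Big|_t^{t'}-2\int_t^{t'}(\tilde u+K_j\tilde x)K_{j+1}\tilde x=-\int_t^{t'}\tilde x^T(Q^\alpha+K_j^TK_j)\tilde x.$$
>
> **Step 3 – Applying control:** Each cluster uses any of its iterates in (2).

**Corollary 1:** *Under Assumption 1, let the network be undirected with $\ell<\pi\sigma/s$. For all $Q^\alpha\succ0$, every combination of iterates of Algorithm 1 makes (3) Hurwitz. The iterates converge to $\sigma$-stable LQR gains.*

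*Proof:* The data are a trajectory of $(F+\sigma I,b)$. Under the rank condition, Step 2 reproduces the iterates of Kleinman (1968) for this pair (Jiang and Jiang, 2012). These iterates stabilize the pair and converge to its optimal gain. Hence they are $\sigma$-stable, and Theorem 1 applies. If $P=\lim P_j$, the limit is the LQR gain of $(F,b)$ for the weight $Q^\alpha+2\sigma P$. $\square$

### 3.2 Sharpness Analysis

Our examples with a common input vector all use the following construction.

**Lemma 3:** *Let Assumption 1 hold with $s\ge3$. Fix $\sigma,q>0$, a partition, and a Laplacian $L$ that need not be symmetric. Let $\mu_1,\dots,\mu_r\in\mathbb C$ satisfy $\operatorname{Re}\mu_\alpha>\sigma$. Suppose that*

$$\Psi(\zeta)=\det\big[e_\alpha^T(\zeta+\mu_\alpha+L)^ke_\beta\big]_{\alpha,\beta}$$

*has a root with positive real part. Then there are weights $Q^\alpha\succeq qI$ whose LQR gains are $\sigma$-stable, satisfy $D\le k/\sigma$, and give (1)–(2) an eigenvalue with positive real part.*

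*Proof:* See Appendix A.

**Theorem 2:** *Let $(F,b)$ be any controllable pair with $s\ge5$, and let $\sigma,q>0$. Define*

$$\ell_k=\frac{2\sin(\pi/2k)}{1-\sin(\pi/2k)}.$$

*Consider two one-agent clusters joined by a link of weight $\ell/2$, where $\ell>\sigma\ell_k$. There are $\sigma$-stable LQR gains, with $Q^\alpha\succeq qI$ and $D\le k/\sigma$, for which this network is unstable.*

*Proof:* Here $H=L$ has eigenvalues $0$ and $\ell$, with eigenvectors $(1,1)$ and $(1,-1)$. Therefore

$$2\Psi(\zeta)=(\zeta+\mu_1)^k(\zeta+\mu_2+\ell)^k+(\zeta+\mu_1+\ell)^k(\zeta+\mu_2)^k.$$

Put $t=\ell/\ell_k>\sigma$ and $\delta=\sqrt{t(t+\ell)}$. Choose $\sigma_1\in(\sigma,t)$, and let $\mu_1=\sigma_1-i\delta$ and $\mu_2=\sigma_1+i\delta$. Then

$$\Psi(t-\sigma_1)=\operatorname{Re}\big[(t-i\delta)(t+\ell+i\delta)\big]^k=\delta^k\operatorname{Re}\,(2\delta-i\ell)^k.$$

We have $|2\delta-i\ell|=2t+\ell$ and $\ell/(2t+\ell)=\sin(\pi/2k)$. So $2\delta-i\ell$ has argument $-\pi/2k$, and $\Psi(t-\sigma_1)=0$. Lemma 3 completes the proof. $\square$

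Since $k\ell_k\to\pi$, no constant larger than $\pi$ makes Theorem 1 true for all $s$. The largest $\ell$ that $\sigma$-stability alone can guarantee lies between $\pi\sigma/s$ and $(2\pi+o(1))\sigma/s$.

**Remark 1: (The unstable gains are learned)** Start all agents in the same state and give them the same exploration input. The coupling terms then vanish throughout the experiment. Under its rank condition, Algorithm 3 of Mukherjee et al. (2020) therefore produces the exact Kleinman iterates, which converge to the gains in Theorem 2. A common initial gain that stabilizes $(F,b)$ also stabilizes this network. Hence some update replaces a stabilizing policy with one that is not stabilizing. This does not contradict their Theorem 7, which fixes the weights before $\epsilon$. It shows that a large $\lambda_{\min}(Q)$ cannot compensate for a larger $\epsilon$.

## 4 Threshold for the Full Network

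For fixed gains, strengthening the internal links makes the aggregate model more accurate. One might therefore expect it to enlarge the threshold in P2. For $s\ge7$ the opposite is true.

*Assumption 2:* The network is undirected, and $F$ has no eigenvalue with positive real part. Each cluster is connected, the nonzero eigenvalues of $L^I$ lie in $[1,\Lambda]$, and $\|L^E\|\le1$.

**Theorem 3:** *Let Assumption 1 hold, and fix $\sigma>0$.*

*(i) There is $c>0$, depending only on $F$ and $\sigma$, with the following property. Under Assumption 2, the closed loop (1)–(2) is Hurwitz for all $\sigma$-stable LQR gains whenever*

$$0\le\epsilon\le c\,\min\{1,\Lambda^{1-k/2}\}.$$

*(ii) Let $s\ge7$, $\Lambda\ge2^k$, $q>0$, and*

$$3(8\sigma+4)^{k/2}\Lambda^{1-k/2}\le\epsilon\le1.$$

*Consider a path of four agents with link weights $\Lambda/2,\ \epsilon/2,\ \Lambda/2$ and clusters $\{1,2\}$, $\{3,4\}$. There are $\sigma$-stable LQR gains with $Q^\alpha\succeq qI$ for which this network is unstable.*

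*Proof:* See Appendix B.

The path in (ii) satisfies the conditions on $L^I$ and $L^E$ in Assumption 2. Thus for $s\ge7$ the worst-case threshold is $\Theta(\Lambda^{1-k/2})$ as $\Lambda\to\infty$. For $s\le6$ it is bounded below independently of $\Lambda$. The constant $c$ does not depend on the number of agents, the number of clusters, or the weights. Part (i) applies to the limiting gains of Algorithm 1.

**Remark 2: (Mechanism)** An external link places a fraction of order $(\epsilon/\Lambda)^2$ of the cluster-average mode on a fast eigenvalue of $L$. An LQR design can place $k$ poles near one high frequency, which amplifies that fraction by a factor of order $\Lambda^k$. The product $\epsilon^2\Lambda^{k-2}$ decides the worst case. The destabilizing gains depend on $\Lambda$, so this is consistent with the singular perturbation limit in Section 2.

## 5 Directed Networks and Unequal Agents

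### 5.1 Directed coupling

In this subsection every cluster is one agent, and the $a_{ij}$ need not be symmetric. Let $d>0$ bound the in-degrees $\sum_{j\ne i}a_{ij}$. For undirected graphs $\ell\le2d$, so Theorem 1 gives the condition $dD<\pi/2$. The constant $\pi/2$ is optimal by Theorem 2. For directed graphs the optimal constant is smaller.

Define $(J_w\psi)(t)=\int_w^t\psi$. The Goncharov polynomials and their maxima are

$$G_m(\,\cdot\,;w_0,\dots,w_{m-1})=J_{w_0}\cdots J_{w_{m-1}}1,\qquad \Gamma_m=\max_{|w_j|\le1}|G_m(0;w_0,\dots,w_{m-1})|,$$

with $G_0=\Gamma_0=1$.

The Whittaker constant $W$ is the infimum of the exponential types of nonzero entire functions that, together with all their derivatives, have a zero in the closed unit disc. Evgrafov (1954) proved that

$$\limsup_{m\to\infty}\Gamma_m^{1/m}=1/W, \tag{8}$$

and it is known that $0.7259<W<0.7378$. Both facts are recalled in Shaw (1971).

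**Theorem 4:** *Let Assumption 1 hold, and let every cluster be one agent.*

*(i) For every $0<\theta<W$ there is $\kappa>0$, depending only on $\theta$, such that every directed network with $\sigma$-stable gains is Hurwitz if $d\le\kappa\sigma$ and $dD\le2\theta$.*

*(ii) For every $\theta>W$ there are $r$ and $k_0$, depending only on $\theta$, with the following property. If $k\ge k_0$ and $\sigma,q>0$, then the directed ring of $r$ agents with link weight $d=2\theta\sigma/k$ is unstable for some $\sigma$-stable LQR gains with $Q^\alpha\succeq qI$ and $dD\le2\theta$.*

*Proof:* See Appendix C.

In (ii), $d/\sigma\to0$ as $s\to\infty$. Hence the optimal bound on $dD$ in the regime $d/\sigma\to0$ is exactly $2W$. This number lies between $1.451$ and $1.476$, compared with $\pi/2\approx1.571$ for undirected graphs.

### 5.2 Unequal input directions

Suppose that two one-agent clusters share $F$ but have input vectors $b_1$ and $b_2$, with both pairs controllable. Define $h_\alpha$ by the polynomial identity $h_\alpha^T\operatorname{adj}(zI-F)b_\alpha=1$, and put

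$$\chi=(h_1^Tb_2)(h_2^Tb_1).$$

Each factor is a nonzero rational function of $(b_1,b_2)$. Thus $\chi\ne0$ on an open dense set of pairs, which includes pairs with $b_2$ arbitrarily close to $b_1$.

**Proposition 1:** *Let $s\ge4$ and $\chi\ne0$. There is $\epsilon_0>0$ such that the following holds for every link weight $\epsilon\in(0,\epsilon_0]$ and all $\sigma,q>0$. Some $\sigma$-stable LQR gains for $(F,b_1)$ and $(F,b_2)$, with $Q^\alpha\succeq qI$, make the two-agent network unstable.*

*Proof:* See Appendix D.

## 6 Numerical Examples

The values in this section come from closed-form expressions. Table 1 compares the two bounds for the aggregate model.

**Table 1:** Guaranteed and destabilizing couplings for $\sigma$-stable gains.

| $s$ | Always stable if $\ell/\sigma<\pi/s$ | Can be unstable if $\ell/\sigma>\ell_k$ | $k\ell_k$ |
|---|---|---|---|
| 7 | 0.449 | 2.000 | 6.00 |
| 11 | 0.286 | 0.894 | 4.47 |
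| 21 | 0.150 | 0.371 | 3.71 |
| 101 | 0.031 | 0.065 | 3.24 |

We next compare Theorem 1 with the small-gain test

$$\ell\,\max_\alpha\sup_\omega\|(i\omega I-F+bK^\alpha)^{-1}\|<1,$$

taken in controllable canonical coordinates. Suppose that one cluster has $p_\alpha(z)=(z+\sigma)^s$ with $s\ge3$. The $(s,1)$ entry of its resolvent is $-\sigma^sz^{s-2}/(z+\sigma)^s$. Evaluating at $z=i\sigma$ shows that the test requires $\ell<2^{s/2}\sigma^{2-s}$. For $s=\sigma=10$, this is $\ell<3.2\times10^{-7}$. Theorem 1 certifies every $\ell<\pi$, whichever $10$-stable gains the other clusters use.

Finally, take $s=7$ and $\sigma=1/2$ in Theorem 3. Every $\epsilon\le c\Lambda^{-1/2}$ is safe, while the four-agent path can be destabilized whenever $68\Lambda^{-1/2}\le\epsilon\le1$.

## 7 Conclusion

For identical single-input agents, the local poles give a weight-independent coupling threshold for block-decentralized learning control. For the undirected aggregate model the test is $\ell D<\pi$, and its constant is optimal as the agent order grows. Directed networks lead to the Whittaker constant. The fast dynamics impose a further restriction, whose exact order we found for $s\ge7$. The best constant in terms of $\sigma/s$ alone is determined only to within a factor $2+o(1)$, and agents with several inputs remain to be studied.

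## Appendix A: Proof of Lemma 3

Let $N(z)=\operatorname{adj}(zI-F)b$. By controllability, $h\mapsto h^TN$ is a bijection onto the real polynomials of degree less than $s$. The LQR closed-loop polynomial $p$ for a weight $Q$ satisfies the return difference identity (Kalman, 1964)

$$p(z)p(-z)=p_0(z)p_0(-z)+N(-z)^TQN(z). \tag{9}$$

We use the following form of the classical high-gain asymptotics (Kwakernaak and Sivan, 1972).

**Lemma 4:** *Let $\nu=h^TN$ be monic and Hurwitz of degree $m<s$, with $\nu=1$ allowed. Let $p_\rho$ be the closed-loop polynomial for $Q=qI+\rho^2hh^T$. As $\rho\to\infty$, $m$ roots of $p_\rho$ converge to those of $\nu$, and the real parts of the others tend to $-\infty$. Moreover, $p_\rho/\rho\to\nu$ coefficientwise.*

*Proof:* Divided by $\rho^2$, the right side of (9) tends to $\nu(z)\nu(-z)$. This accounts for $2m$ of its roots.

Substitute $z=\rho^{1/(s-m)}t$ and divide by $\rho^{2s/(s-m)}$. The limit is now $(-t^2)^s+(-t^2)^m$. Its nonzero roots have modulus one and are not purely imaginary. The $s-m$ of them in the left half-plane form a set closed under conjugation, so the product of their negatives is $1$. Since $p_\rho$ is monic and Hurwitz, all three claims follow. $\square$

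To prove Lemma 3, define for real $\omega$ the real Hurwitz polynomials

$$\nu_\alpha(z)=\big[(z-i\omega+\mu_\alpha)(z+i\omega+\bar\mu_\alpha)\big]^k,$$

of degree $2k<s$. Put $z=i\omega+\zeta$. As $\omega\to\infty$,

$$\frac{(i\omega)^s}{(2i\omega)^k}\,\nu_\alpha(z+L)\,p_0(z+L)^{-1}\longrightarrow(\zeta+\mu_\alpha+L)^k,$$

locally uniformly in $\zeta$. The polynomial $\Psi$ is monic, so its roots are isolated. By Hurwitz's theorem, for large $\omega$ the function

$$\det\big[e_\alpha^T\nu_\alpha(z+L)p_0(z+L)^{-1}e_\beta\big]$$

has an isolated zero in the open right half-plane, at which $p_0(z+L)$ is invertible.

Let $\sigma_1=\min_\alpha\operatorname{Re}\mu_\alpha>\sigma$. On the imaginary axis, both terms of

$$\frac{\nu_\alpha'(z)}{\nu_\alpha(z)}=\frac k{z-i\omega+\mu_\alpha}+\frac k{z+i\omega+\bar\mu_\alpha}$$

lie in the disc with diameter $[0,k/\sigma_1]$. At each point, one of them has modulus at most $k/(\omega-|\mu_\alpha|)$. Fix $\omega$ so large that the zero above exists and all these curves lie in one disc of diameter less than $k/\sigma$.

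Now apply Lemma 4 to each $\nu_\alpha$, with a common $\rho$. For large $\rho$ the gains are $\sigma$-stable. The convergence of the roots gives $g_\alpha\to\nu_\alpha'/\nu_\alpha$ uniformly on the imaginary axis, so $D\le k/\sigma$. Finally, $p_\alpha/\rho\to\nu_\alpha$. Hurwitz's theorem and Lemma 1 then give a closed-loop eigenvalue with positive real part. $\square$

## Appendix B: Proof of Theorem 3

### B.1 Proof of (i)

Below, $C$ denotes constants that depend only on $F$ and $\sigma$. We may assume $\epsilon\le1/4$.

*Spectral splitting.* We have $L\succeq L^I$ and $\|LU\|\le\epsilon$. By the minimax principle, $r$ eigenvalues of $L$ lie in $[0,\epsilon]$ and the rest lie in $[1,2\Lambda]$. Let $E$ and $E'$ be the corresponding spectral projectors. Inverses of functions of $L$ are taken on the range of $E'$. Since $E'U=L^{-1}E'LU$, we have $\|E'U\|\le\epsilon$.

Suppose that $z$ is an eigenvalue with $\operatorname{Re}z\ge0$. Take $\xi$ from (6), and put

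$$w=1+|z|,\qquad u=p_0(z+L)\xi\in\operatorname{range}U.$$

Every root $\lambda_0$ of $p_0$ has $\operatorname{Re}\lambda_0\le0$. For $\lambda\ge1$ we therefore have $|z+\lambda-\lambda_0|\ge\max\{\lambda,|z|-|\lambda_0|\}$, and so

$$|p_0(z+\lambda)|\ge(w+\lambda)^s/C\qquad(\lambda\ge1). \tag{10}$$

Also, $\|Eu\|\le Cw^s\|E\xi\|$ and $\|E'u\|\le\epsilon\|u\|$. Hence

$$\|u\|\le Cw^s\|E\xi\|,\qquad E'\xi=p_0(z+L)^{-1}E'u. \tag{11}$$

In particular, $E\xi\ne0$.

*At most $k$ nearby poles.* Let $\varrho$ be the spectral radius of $F$, and put

$$c_1=\min\Big\{\frac1{20},\ \frac{\sigma}{4(1+\varrho)}\Big\}.$$

We claim that at most $k$ roots of $p_\alpha$, counted with multiplicity, are at distance less than $c_1w$ from $z$.

Suppose that $k+1$ roots are. Then $\sigma<c_1w$, so $w>4(1+\varrho)$. Also $\operatorname{Re}z<c_1w$, and thus

$$|\operatorname{Im}z|\ge\tfrac34w-c_1w>c_1w.$$

These roots therefore lie strictly on one side of the real axis. Their conjugates are $k+1$ further roots, each within $3w$ of $z$. Since $2(k+1)\ge s$, we must have $s=2(k+1)$, and

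$$|p_\alpha(z)|\le(3c_1)^{s/2}w^s<(w/2)^s.$$

On the other hand, $|p_0(z)|\ge(w-1-\varrho)^s\ge(3w/4)^s$. But (9) and the maximum principle give $|p_0/p_\alpha|\le1$ in the closed right half-plane. This contradiction proves the claim.

*The two contributions.* Write

$$\frac{p_\alpha(z+\lambda)}{p_\alpha(z)}=\prod_{j=1}^s\Big(1+\frac\lambda{z-\lambda_{\alpha j}}\Big)=\sum_{j=0}^st_{\alpha j}\lambda^j,\qquad T_j=\operatorname{diag}(t_{1j},\dots,t_{rj}).$$

Then $T_0=I$. All roots are at distance at least $\sigma$ from $z$, so $\|T_j\|\le\binom sj\sigma^{-j}$. By the claim, $\|T_j\|$ is also at most the coefficient of $\lambda^j$ in $(1+\lambda/\sigma)^k(1+\lambda/(c_1w))^s$. Thus

$$\|T_j\|\lambda^j\le C\lambda^k\Big(\frac{w+\lambda}w\Big)^s\qquad(\lambda\ge1). \tag{12}$$

The second condition in (6) reads

$$\sum_jT_jU^TL^jE\xi=-\sum_jT_jU^TL^jE'\xi. \tag{13}$$

Since $I-UU^T\preceq L^I\preceq L$, we have $\|U^TE\xi\|^2\ge(1-\epsilon)\|E\xi\|^2$. The left side of (13) therefore has norm at least

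$$\Big(\sqrt{1-\epsilon}-\big[(1+\epsilon/\sigma)^s-1\big]\Big)\|E\xi\|\ge\tfrac12\|E\xi\|$$

if $c$ is small.

For the right side, (11) gives

$$U^TL^jE'\xi=(U^TL)\big[L^{j-2}p_0(z+L)^{-1}E'\big](Lu).$$

Here $\|U^TL\|\le\epsilon$ and $\|Lu\|\le\epsilon\|u\|$. By (10), (11) and (12), the right side of (13) has norm at most

$$C\epsilon^2\max_{1\le\lambda\le2\Lambda}\lambda^{k-2}\,\|E\xi\|.$$

For small $c$ this is less than $\frac12\|E\xi\|$, a contradiction. $\square$

### B.2 Proof of (ii)

We apply Lemma 3 with $\mu_1=\mu_2=2\sigma$. Let $v=\frac12(1,1,-1,-1)^T$ and $v'=\frac12(-1,1,-1,1)^T$. Their span is invariant under $L$, and in this orthonormal basis $L$ acts as

$$\begin{bmatrix}\epsilon/2&\epsilon/2\\ \epsilon/2&\Lambda+\epsilon/2\end{bmatrix}.$$

Put $\Delta=\sqrt{\Lambda^2+\epsilon^2}$. The eigenvalues are $\lambda_\pm=(\Lambda+\epsilon\pm\Delta)/2$. The squared components of $v$ along the corresponding eigenvectors are $m_\pm=(1\mp\Lambda/\Delta)/2$. By the reflection symmetry of the path, $\Psi$ has the factor

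$$v^T(\zeta+2\sigma+L)^kv=m_-a^k+m_+(a+\Delta)^k,\qquad a=\zeta+2\sigma+\lambda_-.$$

Define

$$\vartheta=\Big(\frac{m_+}{m_-}\Big)^{1/k}=\Big(\frac\epsilon{\Delta+\Lambda}\Big)^{2/k}.$$

The factor vanishes at

$$a=\frac{\Delta\vartheta e^{i\pi/k}}{1-\vartheta e^{i\pi/k}},\qquad\text{where}\quad\operatorname{Re}a=\frac{\Delta\vartheta\,(\cos(\pi/k)-\vartheta)}{1-2\vartheta\cos(\pi/k)+\vartheta^2}.$$

Since $2\Lambda\le\Delta+\Lambda\le3\Lambda$, the hypotheses give $(8\sigma+4)/\Lambda\le\vartheta\le1/4$. Since $k\ge3$, we have $\cos(\pi/k)\ge1/2$. Hence

$$\operatorname{Re}a\ge\Lambda\vartheta/4\ge2\sigma+1.$$

Finally $\lambda_-\le\epsilon/2\le1/2$, so the corresponding root $\zeta$ has positive real part. $\square$

## Appendix C: Proof of Theorem 4

### C.1 Proof of (i)

Write $L=d(I-X)$, where $X$ is nonnegative with row sums one. By (8),

$$S=\sum_{m\ge0}\Gamma_m\theta^m<\infty.$$

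*An interpolation inequality.* We first show that, for every vector $v$ and all $w_\alpha$ with $|w_\alpha|\le\theta$,

$$\|v\|_\infty\le S\max_\alpha|\delta_\alpha|,\qquad\text{where }\delta_\alpha=(e^{w_\alpha X}v)_\alpha. \tag{14}$$

The function $\psi(t)=e^{tX}v$ satisfies

$$\psi_\alpha=\delta_\alpha+\sum_\beta X_{\alpha\beta}J_{w_\alpha}\psi_\beta.$$

Let $\alpha_0=\alpha,\alpha_1,\dots$ be the Markov chain with transition matrix $X$. Iterating $M$ times and evaluating at zero gives

$$v_\alpha=\mathbb E\sum_{m<M}\delta_{\alpha_m}G_m(0;w_{\alpha_0},\dots,w_{\alpha_{m-1}})+\mathbb E\,\big(J_{w_{\alpha_0}}\cdots J_{w_{\alpha_{M-1}}}\psi_{\alpha_M}\big)(0).$$

By homogeneity, $|G_m(0;\cdot)|\le\Gamma_m\theta^m$ when all the points have modulus at most $\theta$. Moreover, $\psi_\beta=\sum_{j\ge0}(X^jv)_\beta J_0^j1$. The last expectation is thus at most $\|v\|_\infty\sum_{m\ge M}\Gamma_m\theta^m$ in modulus, which tends to zero. This proves (14).

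*Application to the network.* Suppose that $z$ is an eigenvalue with $\operatorname{Re}z\ge0$, and take $\xi$ from Lemma 1. Define

$$f_\alpha(x)=e^{c_0dx}\,\frac{p_\alpha(z+d-dx)}{p_\alpha(z+d)},\qquad v=e^{-c_0dX}\xi\ne0.$$

Then $(f_\alpha(X)v)_\alpha=0$. Put $t_{\alpha j}=d/(z+d-\lambda_{\alpha j})$, so that $|t_{\alpha j}|\le d/(\sigma+d)<1$. We have $f_\alpha(x)=\exp(w_\alpha x+\phi_\alpha(x))$, where

$$w_\alpha=d\big(c_0-g_\alpha(z+d)\big),\qquad \phi_\alpha(x)=-\sum_{j=1}^s\sum_{m\ge2}\frac{(t_{\alpha j}x)^m}m.$$

By (4), $|w_\alpha|\le\theta$. Since $\operatorname{Re}(z+d-\lambda_{\alpha j})\ge\sigma+d$, we also have

$$\sum_j|t_{\alpha j}|^2\le\frac{d^2\operatorname{Re}g_\alpha(z+d)}{\sigma+d}\le\frac{d^2D}{\sigma+d}.$$

The sum of the moduli of the Taylor coefficients of $\phi_\alpha$ is therefore at most

$$\sum_j\frac{|t_{\alpha j}|^2}{2(1-|t_{\alpha j}|)}\le\frac{d^2D}{2\sigma}\le\theta\kappa.$$

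Because $X$ does not increase the maximum norm,

$$|\delta_\alpha|=\big|\big((e^{w_\alpha X}-f_\alpha(X))v\big)_\alpha\big|\le e^\theta(e^{\theta\kappa}-1)\|v\|_\infty.$$

If $\kappa$ is chosen so that $Se^\theta(e^{\theta\kappa}-1)<1$, this contradicts (14). $\square$

### C.2 Proof of (ii)

*Step 1: A periodic extremal function.* We show that there are $r\ge2$, points $w_0,\dots,w_{r-1}$ with $|w_j|<\theta$, and an entire function $\psi\not\equiv0$ such that

$$\psi^{(r)}=\psi,\qquad\psi^{(j)}(w_j)=0\quad(0\le j<r). \tag{15}$$

The idea of passing from growth rates of operator products to eigenvalues is that of the Berger–Wang formula for compact operators (Shulman and Turovskii, 2000). We give a direct argument.

Fix $\theta_1\in(W,\theta)$. By (8), there are arbitrarily large $r$ with $\Gamma_r\ge\theta_1^{-r}$. For such an $r$, let $\zeta_0,\dots,\zeta_{r-1}$ in the closed unit disc attain $\Gamma_r$.

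Work in the Hardy space of the disc $|t|<2$, with orthonormal basis $(t/2)^j$. The singular values of $J_0$ are $2/j$, $j\ge1$. For $|\zeta|\le1$, the operator $J_\zeta-J_0$ has rank at most one and uniformly bounded norm. Hence the $j$th singular value of $J_\zeta$ is at most $A/j$, for an absolute constant $A$.

Let $T=J_{\zeta_1}\cdots J_{\zeta_{r-1}}$. Both $J_{\zeta_0}T$ and $J_0T$ are trace class, as products of at least two Hilbert–Schmidt operators. Their difference maps $\varphi$ to the constant function $\int_{\zeta_0}^0T\varphi$. Its trace is therefore

$$\int_{\zeta_0}^0T1=G_r(0;\zeta_0,\dots,\zeta_{r-1}).$$

After replacing $\zeta_0$ by $0$ if necessary, the operator $T_*=J_{\zeta_0}T$ satisfies $|\operatorname{tr}T_*|\ge\theta_1^{-r}/2$.

Let $\tau_1,\tau_2,\dots$ be the eigenvalues of $T_*$ in order of decreasing modulus. We use three standard facts (Simon, 2005):

- Weyl's inequality bounds $|\tau_1\cdots\tau_j|$ by the product of the $j$ largest singular values.
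- Horn's inequality says that this product is submultiplicative.
- Lidskii's theorem says that $\operatorname{tr}T_*=\sum_j\tau_j$.

The first two give $|\tau_j|^j\le(A^j/j!)^r$, so $|\tau_j|\le(eA/j)^r$. Fix an integer $j_0\ge2eA\theta_1$. For large $r$,

$$\sum_{j>j_0}|\tau_j|\le j_0(2\theta_1)^{-r}\le\theta_1^{-r}/4.$$

The third fact then gives $|\tau_1|\ge\theta_1^{-r}/(4j_0)$, which exceeds $\theta^{-r}$ for large $r$.

Fix such an $r$, and write $\tau_1=a^{-r}$ with $|a|<\theta$. An eigenfunction $\varphi=a^rT_*\varphi$ satisfies $\varphi^{(r)}=a^r\varphi$ and $\varphi^{(j)}(\zeta_j)=0$ for $0\le j<r$. In particular, it extends to an entire function. Now $\psi(t)=\varphi(t/a)$ and $w_j=a\zeta_j$ satisfy (15).

*Step 2: The ring.* Index the agents by $0,\dots,r-1$. Let $X$ be the cyclic shift, $(Xv)_j=v_{j+1\bmod r}$. The vector with entries $v_j=\psi^{(j)}(0)$ is nonzero, and $(e^{tX}v)_j=\psi^{(j)}(t)$.

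Let $\Phi(t)$ be the determinant of the matrix whose $j$th row is $e_j^T\exp(tw_jX)$. Then $\Phi(0)=1$, and $\Phi(1)=0$ by (15). Let $\Phi_k(t)$ be the determinant of the matrix whose $j$th row is

$$e_j^T\Big(I-\frac{\theta-tw_j}{k}X\Big)^k.$$

As $k\to\infty$, $\Phi_k\to\Phi\,\det e^{-\theta X}$ locally uniformly. By Hurwitz's theorem, $\Phi_k$ has zeros $t_k\to1$.

Put

$$\beta_j=\frac{2\theta\sigma}{\theta-t_kw_j},\qquad d=\frac{2\theta\sigma}k.$$

Since $|w_j|<\theta$, we have $\operatorname{Re}[2\theta/(\theta-w_j)]>1$. So there is $\delta>0$ such that $\operatorname{Re}\beta_j\ge(1+3\delta)\sigma$ and $d\le\delta\sigma$ for all $k\ge k_0$, where $k_0$ depends only on $\theta$.

Let $\mu_j=\beta_j-d-\delta\sigma$ and $L=d(I-X)$. Then $\operatorname{Re}\mu_j>\sigma$, and

$$\delta\sigma+\mu_j+L=\beta_j\Big(I-\frac{\theta-t_kw_j}kX\Big).$$

Thus $\Psi(\delta\sigma)=0$. Lemma 3 gives an unstable ring with $dD\le dk/\sigma=2\theta$. $\square$

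## Appendix D: Proof of Proposition 1

Put $R_0=(zI-F)^{-1}$ and $R_1=((z+2\epsilon)I-F)^{-1}$. The transfer function from $u_\beta$ to $x_\alpha$ is $\frac12(R_0\pm R_1)b_\beta$, with the plus sign when $\alpha=\beta$. Define

$$Z_{\alpha\beta}(z)=\tfrac12h_\alpha^T(R_0\pm R_1)b_\beta.$$

We have $h_\alpha^TR_0b_\alpha=1/p_0(z)$ and $R_0-R_1=2\epsilon R_0R_1$. Uniformly for $0<\epsilon\le1$ and large $|z|$, it follows that

$$Z_{\alpha\alpha}=z^{-s}\big(1+O(1/|z|)\big),\qquad Z_{\alpha\beta}=\epsilon z^{-2}\big(h_\alpha^Tb_\beta+O(1/|z|)\big)\quad(\alpha\ne\beta).$$

Substitute $z=\epsilon^{-1/(s-2)}t$. As $\epsilon\to0$,

$$z^{2s}\det Z(z)\longrightarrow1-\chi t^{2s-4},$$

locally uniformly for $t\ne0$. The limit has $2s-4\ge4$ roots equally spaced on a circle, so one has positive real part. For all small $\epsilon$, the function $\det Z$ therefore has an isolated zero $z_*$ with $\operatorname{Re}z_*>0$, away from the open-loop eigenvalues.

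Fix such an $\epsilon$, and take $Q^\alpha=qI+\rho^2h_\alpha h_\alpha^T$. By Lemma 4 with $\nu=1$, the LQR gains are $\sigma$-stable for large $\rho$. Also

$$\rho^{-1}K^\alpha\operatorname{adj}(zI-F)b_\alpha=\rho^{-1}(p_\alpha-p_0)\to1,$$

so $K^\alpha/\rho\to h_\alpha^T$. Near $z_*$, the closed-loop eigenvalues are the zeros of

$$\rho^{-2}\det\Big(I+\big[\tfrac12K^\alpha(R_0\pm R_1)b_\beta\big]_{\alpha,\beta}\Big).$$

This function converges to $\det Z$ locally uniformly. Hurwitz's theorem gives an eigenvalue with positive real part for all large $\rho$. $\square$
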